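# THE SEQUENTIAL CONVEX PROGRAM METHOD FOR JOINT CHANCE CONSTRAINTS AS A REFLECTED GRADIENT FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the sequential convex program method for DC programs with joint chance constraints as its parameter $\varepsilon$ tends to zero. We assume smooth data, a linear independence condition, and a positive definite Hessian of the expected violation. The iterates converge to the gradient flow of the objective in the metric of this Hessian, reflected at the boundary of the feasible set. The iteration number multiplied by $\varepsilon$ converges to the time integral of the multiplier of the chance constraint. Before the flow meets that constraint, the number of iterations has order $\varepsilon^{-1/2}$, with an explicit constant. If the flow tends to a strict local minimizer, the method selects this minimizer in the limit. Under a bounded density condition, the same limits hold for the Monte Carlo implementation with one fixed sample of size $N$. For constraints with bounded first and second derivatives it is enough that $N\varepsilon/\log N\to\infty$.

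## 1. Introduction

We are concerned with the DC (difference of convex) program

$$
\text{(P)}\qquad \min_{x\in\mathcal X}\ f(x):=f_1(x)-f_2(x)\quad\text{subject to}\quad \Pr\{c_1(x,\xi)\le0,\dots,c_m(x,\xi)\le0\}\ge\alpha .
$$

Here $\mathcal X\subset\mathbb R^n$ is compact and convex, $\xi$ is a random vector, $0<\alpha<1$, and $f_1,f_2,c_i(\cdot,\xi)$ are convex on $\mathbb R^n$. Put $\beta=1-\alpha$, $c=\max_i c_i$, and

$$
p(x)=\Pr\{c(x,\xi)>0\},\qquad g_1(x,s)=\mathbb E[c(x,\xi)+s]_+,\qquad g_2(x)=g_1(x,0).
$$

Hong, Yang and Zhang [7] replaced the constraint $p(x)\le\beta$ by the conservative DC constraint $g_1(x,\varepsilon)-g_2(x)\le\varepsilon\beta$. They solved the resulting problem $(P_\varepsilon)$ by linearizing $g_2$ at the current iterate. Xiao, Gu, Zhang and Zhang [15] extended this method to DC objectives.

The theory in [7, 15] treats three limits separately. The iteration number grows with $\varepsilon$ fixed. The sample size grows with one convex program fixed. Finally, $\varepsilon\downarrow0$ is studied for the solutions of $(P_\varepsilon)$, without reference to the algorithm. We ask what happens to the *algorithm* as $\varepsilon\downarrow0$. Which path do its iterates follow, which local solution do they select, and how many convex programs does this take?

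Under the assumptions of Section 2, one dynamical system answers all three questions. With $H=\nabla^2g_2$ and $N_{\mathcal X}$ the normal cone, it reads

$$
0\in H(y)\dot y+\nabla f(y)+\lambda\nabla p(y)+N_{\mathcal X}(y),\qquad 0\le\lambda\perp\beta-p(y)\ge0. \tag{1}
$$

Suppose that $f(y(t))$ passes through the value $\gamma$ at time $T$, and let $K$ be the first iteration with $f(x^K)\le\gamma$. We prove that

$$
x^K\to y(T),\qquad \varepsilon K\to\ell(T):=\int_0^T\lambda(t)\,dt .
$$

In the language of reflected processes, the iteration counter measures the *local time* of the flow on the chance constraint. The flow may meet and leave the boundary any number of times.

The mechanism can be seen informally in the optimality condition of one convex program. At interior points of $\mathcal X$ it has the approximate form

$$
\nabla g_2(x^{k+1})-\nabla g_2(x^k)+\tau_k\nabla f+\varepsilon\nabla p\approx0 .
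$$

The multiplier $\tau_k$ varies, but every iteration contributes the same push $\varepsilon\nabla p$. The first difference telescopes, so sampling errors in $\nabla g_2$ do not accumulate. For this reason a sample slightly larger than $1/\varepsilon$ suffices, although its error $N^{-1/2}$ may greatly exceed $\varepsilon$.

The closest work is that of Niu [10], who obtains a Hessian gradient flow as the limit of the unconstrained DC algorithm under an added damping. We treat the undamped method with a nonconvex constraint and sampled data, and we identify its iteration count. We know of no earlier limit theorem of this kind for the constrained iteration.

Several other works are related. Hu, Hong and Zhang [8] treat the approximation parameter as a decision variable. Cui, Liu and Pang [3] study stationary limits under sequential sampling, and Peña-Ordieres, Luedtke and Wächter [11] give statistical guarantees for a smoothed sample problem. Upper bounds on iteration numbers for other formulations appear in [13, 14]. Hessian flows and projected flows are studied in their own right in [1, 6].

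Our proofs combine known tools: the three-point identity for Bregman distances [2], the relative entropy comparison of Dafermos [4], Moreau's catching-up scheme [9], and the interior ball estimate from the theory of reflected processes [12]. The condition $N\varepsilon/\log N\to\infty$ is familiar from kernel estimation [5].

Section 2 constructs the flow, and Section 3 proves the limit theorem. Section 4 treats the Monte Carlo method and computes the iteration count for several models. Section 5 concludes.

## 2. The reflected flow

### 2.1. Assumptions

**Assumption 2.1.** The functions $f_1,f_2$ are $C^2$, and $\mathbb E|c_i(x,\xi)|<\infty$ for all $x$ and $i$. The function $g_1$ is $C^3$ near $\mathcal X\times\{0\}$, and $H(x)$ is positive definite for $x\in\mathcal X$.

**Assumption 2.2.** The set $\mathcal X$ is described by finitely many convex $C^2$ inequalities $h_j\le0$ that admit a Slater point. If $x\in\mathcal X$ and $p(x)=\beta$, then $\nabla p(x)$ and the gradients of the active $h_j$ are linearly independent.

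Both assumptions are in force throughout. Positive definiteness of $H$ strengthens the strict convexity of $g_2$ required in [15, Theorem 3.5]. Assumption 2.1 implies that $p=\partial_sg_1(\cdot,0)$ is $C^2$. We write

$$
\Omega_0=\{x\in\mathcal X:p(x)\le\beta\},\qquad \|d\|_x^2=\langle H(x)d,d\rangle,
$$

$$
D(z,x)=g_2(z)-g_2(x)-\langle\nabla g_2(x),z-x\rangle .
$$

The letter $C$ denotes positive constants that depend only on the problem. On $\mathcal X$ we have $C^{-1}\|z-x\|^2\le D(z,x)\le C\|z-x\|^2$.

**Lemma 2.3.** *There is a Lipschitz map $V:\mathcal X\to\mathbb R^n$ such that, for all $x\in\mathcal X$,*

$$
V(x)\perp N_{\mathcal X}(x),\qquad |\langle\nabla p(x),V(x)\rangle-1|\le C|p(x)-\beta| .
$$

*Proof.* Let $z\in\mathcal X$ satisfy $p(z)=\beta$. For $x$ near $z$, take the least norm solution $v$ of $\langle\nabla p(x),v\rangle=1$ and $\langle\nabla h_j(x),v\rangle=0$ for the indices $j$ active at $z$. It is $C^1$ in $x$ and orthogonal to $N_{\mathcal X}(x)$.

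Glue these fields and the zero field by a partition of unity, so that $\langle\nabla p,V\rangle=1$ near $\mathcal X\cap\{p=\beta\}$. On the rest of $\mathcal X$, $|p-\beta|$ is bounded away from zero. ∎

### 2.2. Existence and long-time behavior

A *solution* of (1) consists of a locally Lipschitz curve $y:[0,\infty)\to\Omega_0$ and a measurable function $\lambda$ that satisfy (1) almost everywhere.

**Lemma 2.4.** *For every $\bar x\in\Omega_0$ there is a unique solution with $y(0)=\bar x$. For almost every $t$, we have $\|\dot y\|+\lambda\le C$,*

$$
\lambda=-\langle V(y),H(y)\dot y+\nabla f(y)\rangle,\qquad \frac{d}{dt}f(y)=-\|\dot y\|_y^2, \tag{2}
$$

*and, for all $x\in\mathcal X$,*

$$
\langle\nabla g_2(y)-\nabla g_2(x),\dot y\rangle+\langle\nabla f(x),y-x\rangle\le C\|x-y\|^2+C[p(x)-\beta]_+ . \tag{3}
$$

*Proof.* Consider any solution. Taking the inner product of (1) with $V(y)$ gives the first identity in (2).

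If $\nu\in N_{\mathcal X}(y(t))$, then $\langle\nu,y(\cdot)\rangle$ is maximal at $t$. So is $p(y(\cdot))$ when $\lambda(t)>0$. Hence the last two terms of (1) are orthogonal to $\dot y$, which gives the second identity. The bounds on $\dot y$ and $\lambda$ follow from (2).

By (1), $\langle H(y)\dot y,y-x\rangle\le\langle\nabla f(y)+\lambda\nabla p(y),x-y\rangle$. Moreover,

$$
\lambda\langle\nabla p(y),x-y\rangle\le\lambda(p(x)-\beta)+C\|x-y\|^2,
$$

and $\nabla g_2(y)-\nabla g_2(x)=H(y)(y-x)+O(\|x-y\|^2)$. This proves (3).

For two solutions $y,\tilde y$, apply (3) to each with $x$ equal to the other. This yields

$$
\frac d{dt}D(y,\tilde y)=\langle\nabla g_2(y)-\nabla g_2(\tilde y),\dot y-\dot{\tilde y}\rangle+O(\|y-\tilde y\|^2)\le C\,D(y,\tilde y).
$$

Gronwall's inequality gives uniqueness of $y$, and (2) determines $\lambda$.

For existence, fix $\Delta>0$ and $y^0=\bar x$. Let $y^{j+1}$ minimize $\langle\nabla f(y^j),z\rangle+\|z-y^j\|_{y^j}^2/(2\Delta)$ over $z\in\Omega_0$. Comparison with $z=y^j$ shows that $\|y^{j+1}-y^j\|\le C\Delta$. The KKT conditions hold by Assumption 2.2. Testing them with $V(y^{j+1})$ bounds the multipliers of $p$.

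Along a sequence $\Delta\to0$, the interpolated curves converge locally uniformly, and their derivatives and the multipliers converge weakly\* in $L^\infty$. Complementarity passes to the limit. So do the inequalities

$$
\int\varphi\,\langle H(y)\dot y+\nabla f(y)+\lambda\nabla p(y),z-y\rangle\,dt\ge0
$$

for $z\in\mathcal X$ and test functions $\varphi\ge0$. These imply (1). ∎

Let $f_\infty=\lim_{t\to\infty}f(y(t))$. If $f(y)$ is constant on an interval, then so is $y$, and by uniqueness $y$ never moves again. Thus every $\gamma\in(f_\infty,f(\bar x))$ is attained by $f(y)$ at exactly one time $T(\gamma)$.

Call a KKT point $x^*$ of (P) *nondegenerate* if the following hold. First, $p(x^*)=\beta$, and the multipliers $\lambda^*$ of $p$ and $\lambda_j^*$ of the active $h_j$ are positive. Second, with $\mathcal L=f+\lambda^*p+\sum_j\lambda_j^*h_j$, the matrix $B=\nabla^2\mathcal L(x^*)/\lambda^*$ is positive definite on the space $\mathcal T$ orthogonal to the active gradients. Such a point is a strict local minimizer. Denote by $\mu_-$ and $\mu_+$ the minimum and maximum of $\langle Bv,v\rangle/\|v\|_{x^*}^2$ over $\mathcal T\setminus\{0\}$.

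**Lemma 2.5.** *Suppose that $y(t)$ converges to a nondegenerate point $x^*$ without reaching it. Then all limit points of $\ell(T(f(x^*)+\delta))/\log(1/\delta)$, as $\delta\downarrow0$, lie in $[1/(2\mu_+),\,1/(2\mu_-)]$.*

*Proof.* List the constraints active at $x^*$, including $p-\beta$, as $\phi_j\le0$. For large $t$, the multipliers $\lambda_j(t)$ in (1) satisfy

$$
H(y)\dot y+\sum_j(\lambda_j-\lambda_j^*)\nabla\phi_j(y)=-\nabla\mathcal L(y)=o(1).
$$

Linear independence gives $|\lambda_j-\lambda_j^*|\le C\|\dot y\|+o(1)$.

Put $\Phi=-\sum_j\lambda_j^*\phi_j(y)\ge0$. Where $\Phi>0$, some $\lambda_j$ vanishes, so $\|\dot y\|\ge1/C$. At such times,

$$
\dot\Phi=\langle\nabla f-\nabla\mathcal L,\dot y\rangle=-\|\dot y\|_y^2+o(1)\le-1/C .
$$

Hence $\Phi$ reaches zero and stays there.

From then on $y$ is the gradient flow of $f$, in the metric $H$, on the manifold where all $\phi_j$ vanish. In particular $\dot y\to0$ and $\lambda\to\lambda^*$. The Hessian of $f$ on this manifold at $x^*$ is $\lambda^*B$. Therefore

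$$
-\frac d{dt}\log\big(f(y)-f(x^*)\big)=\frac{\|\dot y\|_y^2}{f(y)-f(x^*)}\in[\,2\lambda^*\mu_--o(1),\ 2\lambda^*\mu_++o(1)\,].
$$

Integrate, and use $\ell(t)\sim\lambda^*t$. ∎

## 3. Limit of the sequential convex program method

To treat exact and sampled data together, we run the method with two finite convex functions $\hat g_1,\hat g_2$ in place of $g_1(\cdot,\varepsilon),g_2$. Set $\hat p=(\hat g_1-\hat g_2)/\varepsilon$.

**Algorithm 1** ([7, 15], without a stopping test).

- **Step 0.** Take $x^0\in\mathcal X$ with $\hat p(x^0)\le\beta$, and let $k=0$.
- **Step 1.** Take any $w^k\in\partial\hat g_2(x^k)$, and put $E_k(x)=\hat g_2(x)-\hat g_2(x^k)-\langle w^k,x-x^k\rangle$.
- **Step 2.** Let $x^{k+1}$ be any minimizer of $f_1(x)-\langle\nabla f_2(x^k),x\rangle$ over $x\in\mathcal X$ subject to
$$
E_k(x)\le\varepsilon(\beta-\hat p(x)). \tag{4}
$$
Increase $k$ by one and return to Step 1.

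Inequality (4) is a rearrangement of the convex constraint $\hat g_1(x)-\hat g_2(x^k)-\langle w^k,x-x^k\rangle\le\varepsilon\beta$.

**Definition 3.1.** The pair $(\hat g_1,\hat g_2)$ is *$\eta$-accurate* if, for all $x\in\mathcal X$, $u\in\partial\hat g_1(x)$ and $w\in\partial\hat g_2(x)$,

$$
|\hat p(x)-p(x)|\le\eta,\qquad \|w-\nabla g_2(x)\|\le\eta\sqrt\varepsilon,\qquad \|u-w-\varepsilon\nabla p(x)\|\le\eta\varepsilon . \tag{5}
$$

For small $\varepsilon$ the exact pair is $C\varepsilon$-accurate, by Taylor's formula. In this section the pair is $\eta$-accurate with $\varepsilon,\eta\le1$. We write $\omega=\eta+\sqrt\varepsilon$ and $d^k=x^{k+1}-x^k$.

We use the following chain rule. If $g$ is finite and convex and $z(\cdot)$ is Lipschitz, then for almost every $s$ we have $\frac d{ds}g(z(s))=\langle w,\dot z(s)\rangle$ for all $w\in\partial g(z(s))$. Applied along segments, this rule and (5) give

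$$
|E_k(z)-D(z,x^k)|\le2\eta\sqrt\varepsilon\,\|z-x^k\|,\qquad z\in\mathcal X. \tag{6}
$$

**Lemma 3.2.** *For all $k$ we have $\hat p(x^k)\le\beta$, $f(x^{k+1})\le f(x^k)$ and $\|d^k\|\le C\sqrt\varepsilon$. Moreover, there are $a_k,b_k\ge0$ with $a_k+b_k=1$, a normal $\nu^k\in N_{\mathcal X}(x^{k+1})$, and vectors $r^k,q^k$ such that*

$$
\frac{b_k}{\varepsilon}(w^{k+1}-w^k)+a_kr^k+b_kq^k+\nu^k=0,\qquad \frac{b_k}{\varepsilon}E_k(x^{k+1})=b_k(\beta-\hat p(x^{k+1})), \tag{7}
$$

$$
\|r^k-\nabla f(x^{k+1})\|+\|q^k-\nabla p(x^{k+1})\|\le C\omega .
$$

*Proof.* If $\hat p(x^k)\le\beta$, then $x^k$ satisfies (4), so $x^{k+1}$ exists. Since $E_k\ge0$, we get $\hat p(x^{k+1})\le\beta$. Convexity of $f_2$ gives the decrease of $f$. By (4) and (6), $\|d^k\|^2\le C\varepsilon+C\sqrt\varepsilon\|d^k\|$, which bounds the step.

The Fritz John conditions for Step 2 provide $a_k,b_k,\nu^k$ and $u\in\partial\hat g_1(x^{k+1})$ such that

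$$
a_k\big(\nabla f_1(x^{k+1})-\nabla f_2(x^k)\big)+b_k(u-w^k)/\varepsilon+\nu^k=0,
$$

together with complementarity. Take $r^k=\nabla f_1(x^{k+1})-\nabla f_2(x^k)$ and $q^k=(u-w^{k+1})/\varepsilon$, and use (5). ∎

We now place the iterates in continuous time. Give step $k$ the duration $\Delta_k=\varepsilon/b_k\in[\varepsilon,\infty]$, and put $\sigma_k=\sum_{j<k}\Delta_j$. For $\sigma\in[\sigma_k,\sigma_{k+1})$, let $\theta=(\sigma-\sigma_k)/\Delta_k$ and define

$$
x(\sigma)=x^{k+1},\qquad w(\sigma)=(1-\theta)w^k+\theta w^{k+1},\qquad E_\sigma=(1-\theta)E_k+\theta E_{k+1}.
$$

Let $a,b,r,q,\nu$ be the corresponding step functions. If $\Delta_k=\infty$, then $\theta=0$ and this is the last interval. Define two clocks by

$$
\tau(\sigma)=\int_0^\sigma a,\qquad \hat\ell(\sigma)=\int_0^\sigma b=\varepsilon(k+\theta).
$$

Then $\tau+\hat\ell=\sigma$, and the first equation of (7) becomes

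$$
\dot w+ar+bq+\nu=0. \tag{8}
$$

**Lemma 3.3.** *Let $y$ solve (1) with $y(0)=\bar x\in\Omega_0$, and put $\varrho=\sqrt\omega+\|x^0-\bar x\|$. For every $S>0$ there is $C_S$, depending only on $S$ and the problem, such that*

$$
\|x(\sigma)-y(\tau(\sigma))\|+|\hat\ell(\sigma)-\ell(\tau(\sigma))|\le C_S\varrho,\qquad0\le\sigma\le S .
$$

*Proof.* The three-point identity reads

$$
E_{k+1}(z)-E_k(z)=-E_k(x^{k+1})+\langle w^{k+1}-w^k,x^{k+1}-z\rangle .
$$

Dividing by $\Delta_k$ and using (7), we obtain

$$
\partial_\sigma E_\sigma(z)=b(\hat p(x)-\beta)+\langle ar+bq+\nu,z-x\rangle . \tag{9}
$$

*The path.* Put $Y(\sigma)=y(\tau(\sigma))$ and $e(\sigma)=E_\sigma(Y(\sigma))$. By (5), (6) and Lemma 3.2,

$$
|e-D(Y,x)|+\|w-\nabla g_2(x)\|\le C\omega .
$$

Now apply (9), the chain rule and the inequality $\langle\nu,Y-x\rangle\le0$. Almost everywhere,

$$
\begin{aligned}
\dot e\le{}& b\big[p(x)-\beta+\langle\nabla p(x),Y-x\rangle\big]\\
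&+a\big[\langle\nabla f(x),Y-x\rangle+\langle\nabla g_2(Y)-\nabla g_2(x),\dot y(\tau)\rangle\big]+C\omega ,
\end{aligned}
$$

where the second bracket is omitted when $a=0$.

The first bracket is at most $C\|x-Y\|^2$, because $p(Y)\le\beta$. The second is at most $C\|x-Y\|^2+C\eta$, by (3) and $p(x)\le\beta+\eta$. Thus $\dot e\le Ce+C\omega$. Since $e(0)\le C\varrho^2$, Gronwall's inequality gives $\|x-Y\|\le C_S\varrho$.

*The variation of $w$.* Choose a ball in $\mathcal X$ with center $z$ and radius $R>0$. Then $\langle\nu,z-x\rangle\le-R\|\nu\|$. Integrating (9) and using $E_S\ge0$ gives

$$
R\int_0^S\|\nu\|\le E_0(z)+CS .
$$

By (8), it follows that $\int_0^S\|\dot w\|\le C_S$.

*Complementarity.* Since $E_{k+1}(x^k)\ge0$, we have $E_k(x^{k+1})\le\langle w^{k+1}-w^k,d^k\rangle$. Hence (7) gives $0\le b(\beta-\hat p(x))\le C\sqrt\varepsilon\,\|\dot w\|$, and so

$$
\int_0^Sb\,|\beta-p(x)|\le C_S\omega. \tag{10}
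$$

*The clock.* Take the inner product of (8) with $V(x)$ and integrate. The normal $\nu$ disappears. By Lemma 2.3 and (10),

$$
\hat\ell(\sigma)=-\int_0^\sigma\langle V(x),\dot w+a\nabla f(x)\rangle+O(\omega).
$$

Because $w$ has bounded variation, replacing $x$ by $Y$ in this integral costs $O(\varrho)$. Next, $V(Y)$ is Lipschitz in $\sigma$ and $\|w-\nabla g_2(Y)\|\le C_S\varrho$. Integration by parts therefore lets us replace $\dot w$ by $\frac d{d\sigma}\nabla g_2(Y)$, again at a cost $O(\varrho)$. By (2), the resulting expression is $\ell(\tau(\sigma))$. ∎

For exact data started at $\bar x$, the error in Lemma 3.3 is $O(\varepsilon^{1/4})$. The main theorem removes the auxiliary clocks. Define

$$
K(\gamma)=\min\{k:f(x^k)\le\gamma\}.
$$

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold. Consider any sequence of runs of Algorithm 1 with $\eta$-accurate pairs, where $\varepsilon\to0$, $\eta\to0$ and $x^0\to\bar x$. Let $y$ solve (1) with $y(0)=\bar x$. For $f_\infty<\gamma<f(\bar x)$, write $T=T(\gamma)$ and $K=K(\gamma)$.*

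*(i) Eventually $K$ is finite, and*

$$
x^K\to y(T),\qquad\varepsilon K\to\int_0^T\lambda(t)\,dt .
$$

*(ii) If $p(y(t))<\beta$ on $[0,T]$, then*

$$
\sqrt\varepsilon\,K\to\int_0^T\frac{\|\dot y\|_y}{\sqrt{2(\beta-p(y))}}\,dt .
$$

*(iii) If $y(t)$ converges to a strict local minimizer $x^*$ of (P), then $\limsup_{k\to\infty}\|x^k-x^*\|$ tends to zero. So does the Hausdorff distance between $\{x^k:k\ge0\}$ and $\{y(t):t\ge0\}$.*

*(iv) If $y(t)$ converges to a nondegenerate point $x^*$ without reaching it, then all limit points as $\delta\downarrow0$ of*

$$
\lim_{\varepsilon\to0}\frac{\varepsilon K(f(x^*)+\delta)}{\log(1/\delta)}
$$

*lie in $[1/(2\mu_+),\,1/(2\mu_-)]$.*

*Proof.* Since $p(x^0)\le\beta+\eta$, we have $\bar x\in\Omega_0$. Let $\tau_0$ be the inverse of $t\mapsto t+\ell(t)$. By Lemma 3.3, $\tau+\ell(\tau)=\sigma+O(\varrho)$. Hence $\tau\to\tau_0$ and $x(\cdot)\to y(\tau_0(\cdot))$, uniformly on bounded intervals.

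(i) Fix any $\sigma^\pm\ge0$ with $\tau_0(\sigma^-)<T<\tau_0(\sigma^+)$. Eventually $f(x(\sigma^-))>\gamma>f(x(\sigma^+))$. As $f(x^k)$ is nonincreasing, $K$ is finite and $\sigma^-<\sigma_{K-1}\le\sigma^+$. It follows that $\tau(\sigma_{K-1})\to T$. Now apply Lemma 3.3 at $\sigma_{K-1}$, where $x=x^K$ and $\hat\ell=\varepsilon(K-1)$.

(ii) Here $\ell(T)=0$. Thus $\sigma_{K-1}\to T$ and $\int_0^{\sigma_{K-1}}b\to0$. For $k\le K-2$, we have $b_k>0$, and $\beta-p(x^{k+1})$ is bounded away from zero. By (6), (7) and Taylor's formula, uniformly in these $k$,

$$
\|d^k\|_{x^{k+1}}^2=2\varepsilon(\beta-p(x^{k+1}))(1+o(1)). \tag{11}
$$

By (5), we then also have $\langle w^{k+1}-w^k,d^k\rangle=(1+o(1))\|d^k\|^2_{x^{k+1}}$.

Let $z(\sigma)$ be the piecewise linear curve with $z(\sigma_k)=x^k$, stopped at $\sigma_{K-1}$. It converges uniformly to $y$ stopped at $T$. Summing (11) in square-root form gives

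$$
\sqrt\varepsilon\,(K-1)=(1+o(1))\int_0^{\sigma_{K-1}}\frac{\|\dot z\|_x}{\sqrt{2(\beta-p(x))}}\,d\sigma .
$$

It remains to show that $\dot z$ converges strongly.

Take the inner product of (8) with $\dot z=d^k/\Delta_k$. Since $\langle\nu^k,d^k\rangle\ge0$,

$$
(1+o(1))\|\dot z\|_x^2\le-\langle ar+bq,\dot z\rangle\le-\langle\nabla f(z),\dot z\rangle+C(b+\omega)\|\dot z\| .
$$

In particular $\dot z$ is bounded, so it converges weakly in $L^2$ to the derivative of the stopped flow. Integrating the last display and using (2), we find

$$
\limsup\int\|\dot z\|_x^2\,d\sigma\le f(\bar x)-f(y(T))=\int_0^T\|\dot y\|_y^2\,dt .
$$

Weak convergence and this norm bound imply strong convergence in $L^2$, which proves (ii).

(iii) Fix a small $R>0$. By strict minimality and compactness, there is $\zeta>0$ such that

$$
f(x)\ge f(x^*)+\zeta\quad\text{if }x\in\mathcal X,\quad p(x)\le\beta+\zeta,\quad R\le\|x-x^*\|\le2R .
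$$

Choose $t$ so that $f(y(t))<f(x^*)+\zeta$ and $\|y(t')-x^*\|<R$ for all $t'\ge t$. Eventually the iterate $x(t+\ell(t))$ also lies in the open ball of radius $R$, with objective value below $f(x^*)+\zeta$.

Later iterates have no larger objective value and satisfy $p\le\beta+\eta$, so they cannot enter the annulus. Their steps are at most $C\sqrt\varepsilon<R$, so they cannot jump across it. Thus they remain in the ball. The earlier iterates follow $y([0,t])$ by Lemma 3.3. Letting $R\downarrow0$ proves both claims.

(iv) Combine (i) with Lemma 2.5. ∎

**Remark 1.** The limits do not depend on the decomposition $f=f_1-f_2$, nor on the choices in Steps 1 and 2. They do involve $g_2$, and hence the way the constraints $c_i$ are scaled.

**Remark 2.** The computations in [15] stop when the step length falls below a fixed tolerance. By Lemma 3.2, such a test is passed at the first iteration once $\varepsilon$ and $\eta$ are small, whether or not the starting point is stationary.

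## 4. Monte Carlo method and examples

### 4.1. One fixed sample

Draw independent copies $\xi^1,\dots,\xi^N$ of $\xi$ once, and use in every iteration

$$
\hat g_1(x)=\frac1N\sum_{l=1}^N[c(x,\xi^l)+\varepsilon]_+,\qquad\hat g_2(x)=\frac1N\sum_{l=1}^N[c(x,\xi^l)]_+ .
$$

For linear constraints these functions are piecewise linear, so they carry no pointwise information about $H$.

**Assumption 4.1.** Each $c_i(\cdot,\xi)$ is $C^1$. On $\mathcal X$ its gradient is bounded by $L(\xi)$ and is $L(\xi)$-Lipschitz, where $\mathbb EL<\infty$. The variables $c_i(x,\xi)$ and $c_i(x,\xi)-c_j(x,\xi)$, $i\ne j$, have densities bounded uniformly in $x\in\mathcal X$.

Choose numbers $L_N\ge1$ with $N\,\mathbb E[L\mathbf 1_{\{L>L_N\}}]\to0$. If $L$ is bounded, $L_N$ can be constant. If $L$ has an exponential tail, $L_N=O(\log N)$ is possible.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and suppose that*

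$$
\varepsilon\to0,\qquad\kappa:=L_N\sqrt{\frac{\log N}{N\varepsilon}}\to0,\qquad N\to\infty .
$$

*Then the sampled pair is $C(\kappa+\varepsilon)$-accurate with probability tending to one. Consequently, if the starting points satisfy Step 0 and converge to $\bar x$ in probability, all conclusions of Theorem 3.4 hold with convergence in probability.*

*Proof.* Each event below has probability tending to one. First, $L(\xi^l)\le L_N$ for all $l$. Take a net in $\mathcal X$ of mesh $1/(NL_N)$. It can be chosen with at most $CN^{2n}$ points.

Call a sample *ambiguous* at a net point $x'$ if some $c_i(x',\xi^l)$ is within $3/N$ of $0$, of $-\varepsilon$, or of another $c_j(x',\xi^l)$. This has probability at most $C/N$. The probability of more than $\log N$ ambiguous samples is therefore at most $(C/\log N)^{\log N}$. By a union bound, no net point has that many.

For $s\in\{0,\varepsilon\}$, define

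$$
Z_s(x',\xi)=\mathbf 1_{\{c(x',\xi)+s>0\}}\nabla c_{i^*}(x',\xi),
$$

where $i^*$ is the almost surely unique maximizing index. This is a subgradient of $[c(\cdot,\xi)+s]_+$ at $x'$, so $\mathbb EZ_s=\nabla_xg_1(x',s)$.

Let $x\in\mathcal X$ be within one mesh of $x'$. For an unambiguous sample, the maximizing index and the signs of $c$ and $c+\varepsilon$ agree at $x$ and $x'$. Hence $[c(\cdot,\xi^l)+s]_+$ is differentiable at $x$, with gradient within $1/N$ of $Z_s(x',\xi^l)$. For an ambiguous sample, all subgradients have norm at most $L_N$.

Consequently, every $u\in\partial\hat g_1(x)$ and every $w\in\partial\hat g_2(x)$ lie within

$$
CL_N(\log N)/N\le C\kappa^2\varepsilon
$$

of the sample means of $Z_\varepsilon(x',\cdot)$ and $Z_0(x',\cdot)$, respectively.

Multiply the variables $Z_s$ by $\mathbf 1_{\{L\le L_N\}}$. This leaves the sample unchanged and changes the expectations by $o(1/N)$. The truncated $Z_0$ is bounded by $L_N$. The truncated $Z_\varepsilon-Z_0$ has the same bound and vanishes outside the event $\{-\varepsilon<c\le0\}$, whose probability is at most $C\varepsilon$.

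By Bernstein's inequality and a union bound over the net, the sample means of $Z_0$ and $Z_\varepsilon-Z_0$ differ from their expectations by at most

$$
CL_N\sqrt{\frac{\log N}N}=C\kappa\sqrt\varepsilon\qquad\text{and}\qquad CL_N\Big(\sqrt{\frac{\varepsilon\log N}N}+\frac{\log N}N\Big)\le C\kappa\varepsilon ,
$$

respectively. Also $\mathbb E(Z_\varepsilon-Z_0)=\varepsilon\nabla p(x')+O(\varepsilon^2)$ and $\|x-x'\|\le1/N$. This proves the last two inequalities in (5).

The third inequality and the chain rule show that $\hat p-p$ is $C(\kappa+\varepsilon)$-Lipschitz on $\mathcal X$. At one fixed point, $\hat p$ is an average of $[0,1]$-valued variables with mean $p+O(\varepsilon)$. Since $N^{-1/2}=o(\kappa)$, Chebyshev's inequality gives the first inequality in (5).

Theorem 3.4 applies to every sequence of accurate runs, so the remaining assertion follows. ∎

### 4.2. Independent right-hand sides

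Let $c_i(x,\xi)=\xi_i-(Ax)_i$, where $A$ has full column rank and the $\xi_i$ are independent normal or Gumbel variables. With $F(u)=\prod_iF_i(u_i)$ their joint distribution function,

$$
p(x)=1-F(Ax),\qquad g_2(x)=\int_0^\infty\big(1-F(Ax+s\mathbf 1)\big)\,ds .
$$

In the variable $u=Ax$, the Hessian of the integral has nonpositive off-diagonal entries and row sums $\partial_iF(u)>0$. It is therefore positive definite. Thus the conditions on $c_i$ and $g_1$ in Assumptions 2.1 and 4.1 hold, with $L$ constant. We assume the remaining conditions on $f$ and $\mathcal X$.

**Example 4.3 (a closed form).** Let $A=I$, let the $\xi_i$ be standard Gumbel, and let $f(x)=\langle\pi,x\rangle$ with $\pi$ a positive probability vector. Put $\Lambda=\sum_ie^{-x_i}$ and $P_i=e^{-x_i}/\Lambda$. Then

$$
p=1-e^{-\Lambda},\qquad\nabla g_2=-pP,\qquad\nabla p=-\Lambda e^{-\Lambda}P .
$$

Start on the boundary $\Lambda=\log(1/\alpha)$, with $P(0)\ne\pi$. Substitution shows that (1) is solved on this boundary by

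$$
P(t)=\pi+e^{-t/\beta}(P(0)-\pi),\qquad\lambda=\frac1{\alpha\log(1/\alpha)},
$$

provided that $\mathcal X$ contains this curve. For $0<\vartheta<1$, let $\gamma$ be the objective value at which $P-\pi=\vartheta(P(0)-\pi)$. Theorem 3.4 gives

$$
K(\gamma)\sim\frac{1-\alpha}{\alpha\log(1/\alpha)}\cdot\frac{\log(1/\vartheta)}{\varepsilon}.
$$

The constant does not depend on the dimension.

**Example 4.4 (normal right-hand sides).** Let $\xi_i$ be normal with standard deviation $s_i$. Let $\alpha>1/2$, let $z_\alpha$ be the standard normal $\alpha$-quantile, and let $f$ be convex. Suppose that (P) has a solution $x^*$ at which the chance constraint is active and all active constraints have positive multipliers. We claim that, for every nonoptimal limit $\bar x$ of starting points,

$$
\limsup_{\delta\downarrow0}\ \lim_{\varepsilon\to0}\frac{\varepsilon K(f(x^*)+\delta)}{\log(1/\delta)}\le\frac{\max_is_i}{2\alpha z_\alpha}. \tag{12}
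$$

This bound does not involve $n$, $m$, $A$ or the conditioning of $f$.

To prove it, put $\rho_i=F_i'/F_i$. Then $-\nabla^2F=F\,[\operatorname{diag}(-\rho_i')-\rho\rho^\top]$, with $\rho_i'<0$ and $\rho_i(\infty)=0$. Dropping the last term, using $F\le1$ and integrating gives $H\preceq A^\top\operatorname{diag}(\rho_i)A$.

At $x^*$ we have $F_i\ge\alpha$, so the standardized argument $z_i$ of $F_i$ is at least $z_\alpha$. Hence $-\rho_i'=\rho_i(\rho_i+z_i/s_i)\ge\rho_iz_\alpha/s_i$. For $v\in\mathcal T$ we have $\langle\rho,Av\rangle=0$, and therefore

$$
\langle Bv,v\rangle\ge\langle\nabla^2p(x^*)v,v\rangle=\alpha\sum_i(-\rho_i')(Av)_i^2\ge\frac{\alpha z_\alpha}{\max_is_i}\|v\|_{x^*}^2 .
$$

So $x^*$ is nondegenerate. As $F$ is log-concave, $\Omega_0$ is convex, and $x^*$ is the unique solution. By (1), $\frac d{dt}D(x^*,y)\le f(x^*)-f(y)$, which forces $y(t)\to x^*$. If $x^*$ is reached in finite time, the left side of (12) is zero. Otherwise Theorem 3.4(iv) applies.

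### 4.3. The $L_1$ test problem

The test problem of [7, 15] has $f(x)=-\sum_jx_j$ and $c_i=\sum_j\xi_{ij}^2x_j^2-b$, where $b>0$ and the $\xi_{ij}$ are independent standard normal variables. Let $n\ge2$. Let $F_n$ and $\chi_n$ be the chi-squared distribution function and density with $n$ degrees of freedom. Define

$$
u_*=F_n^{-1}(\alpha^{1/m}),\qquad x^*=\sqrt{b/u_*}\,\mathbf 1 .
$$

Take for $\mathcal X$ a box in the open positive orthant, with $x^*$ in its interior and no vertex on $\{p=\beta\}$.

With $F(x,s)=\Pr\{\sum_jx_j^2\xi_{1j}^2\le s\}$, we have

$$
g_1(x,t)=\int_{b-t}^\infty(1-F(x,s)^m)\,ds,
$$

which is smooth near $\mathcal X\times\{0\}$. The function $g_2$ is a convex function of $(x_1^2,\dots,x_n^2)$ with positive partial derivatives, so $H\succ0$. Since $\nabla p>0$, Assumption 2.2 holds. Assumption 4.1 holds with $L_N=O(\log N)$. Thus $N\varepsilon/\log^3N\to\infty$ suffices in Theorem 4.2.

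By symmetry, $x^*$ is a KKT point and $\mathcal T=\mathbf 1^\perp$. The Laplace transform of $F(x,\cdot)$ is $z^{-1}\prod_j(1+2x_j^2z)^{-1/2}$. Differentiating it at $x^*$ in a direction $v\in\mathcal T$ gives $\partial_vF=0$ and

$$
-\partial_v^2F(x^*,s)=\frac{2u_*\|v\|^2}{b}\,(2\chi_{n+4}-\chi_{n+2})\Big(\frac{u_*s}b\Big).
$$

Put $\psi=F_n^{m-1}(2\chi_{n+4}-\chi_{n+2})$, which is positive on $((n+2)/2,\infty)$. If $u_*>(n+2)/2$, then $x^*$ is nondegenerate and

$$
\mu_-=\mu_+=\mu:=\frac{u_*\,\psi(u_*)}{b\int_{u_*}^\infty\psi(u)\,du}.
$$

For flows that converge to $x^*$ without reaching it, the iterated limit in Theorem 3.4(iv) thus equals $1/(2\mu)$.

Problem 4.4 of [15] has $n=m=10$, $b=100$ and $\alpha=0.9$, so $u_*\approx23.07$. Bounding $F_n^{m-1}$ between $0.9^{0.9}$ and $1$ in the integral gives $0.054<\mu<0.061$. In the iterated limit, each further decimal digit of the objective value therefore costs about $20/\varepsilon$ convex programs. At $\varepsilon=0.05^2$ this formula gives about $8000$.

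The runs in [15] take fewer than 20 iterations, which is no contradiction. They use $N=100$, far outside the range of Theorem 4.2. Also, a flow that starts on the diagonal stays there by uniqueness, and does no sliding along the boundary.

## 5. Conclusions

Under smoothness, linear independence and positive definiteness of $\nabla^2g_2$, we identified the limit of the sequential convex program method as a reflected gradient flow. The initial motion off the chance constraint takes a number of iterations of order $\varepsilon^{-1/2}$. Motion along the constraint takes $\varepsilon^{-1}$ times the accumulated multiplier. Under Assumption 4.1, a single sample whose size exceeds $1/\varepsilon$ by a sufficient factor gives the same path and the same counts.

The logarithmic law of Theorem 3.4(iv) is an iterated limit, and we do not claim it for tolerances that shrink with $\varepsilon$. Singular Hessians of $g_2$, and constraints that tie with positive probability and make $g_2$ nonsmooth, are not covered.

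## References

[1] F. Alvarez, J. Bolte and O. Brahic, Hessian Riemannian gradient flows in convex programming, *SIAM J. Control Optim.*, 43 (2004), 477–501.

[2] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.*, 3 (1993), 538–543.

[3] Y. Cui, J. Liu and J.-S. Pang, Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs, *Set-Valued Var. Anal.*, 30 (2022); arXiv:2203.00175.

[4] C. M. Dafermos, The second law of thermodynamics and stability, *Arch. Rational Mech. Anal.*, 70 (1979), 167–179.

[5] U. Einmahl and D. M. Mason, Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.*, 33 (2005), 1380–1403.

[6] A. Hauswirth, S. Bolognani and F. Dörfler, Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization, *SIAM J. Control Optim.*, 59 (2021), 635–668.

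[7] L. J. Hong, Y. Yang and L. Zhang, Sequential convex approximations to joint chance constrained programs: A Monte Carlo approach, *Oper. Res.*, 59 (2011), 617–630.

[8] Z. Hu, L. J. Hong and L. Zhang, A smooth Monte Carlo approach to joint chance-constrained programs, *IIE Trans.*, 45 (2013), 716–735.

[9] J.-J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations*, 26 (1977), 347–374.

[10] Y.-S. Niu, Continuous-time dynamics of the difference-of-convex algorithm, arXiv:2604.06926, 2026.

[11] A. Peña-Ordieres, J. R. Luedtke and A. Wächter, Solving chance-constrained problems via a smooth sample-based nonlinear approximation, *SIAM J. Optim.*, 30 (2020), 2221–2250.

[12] H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, *Hiroshima Math. J.*, 9 (1979), 163–177.

[13] P. Wang, R. Jiang, Q. Kong and L. Balzano, A proximal difference-of-convex algorithm for sample average approximation of chance constrained programming, *INFORMS J. Comput.*, 38 (2026), 315–339.

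[14] Y. Wang, N. Jiang and H. Shen, On sequential convex approximations of Wasserstein distributionally robust chance constrained programs, arXiv:2611.41199, 2026.

[15] X. Xiao, J. Gu, L. Zhang and S. Zhang, A sequential convex program method to DC program with joint chance constraints, *J. Ind. Manag. Optim.*, 8 (2012), 733–747.
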